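# One Tail Suffices: A Short Proof of the Generalization Bounds for *Latte*

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based test-time adaptation classifies a new sample by comparing it with confident samples seen earlier. For their federated algorithm *Latte*, Bao et al. bound the excess error by a term of order $N^{-1/(d+1)}$, or $N^{-1/2}$ when the limiting error is zero, where $N$ counts in-distribution samples and $d$ is the dimension. Their proof uses Gamma-function estimates, a hyperbola computation, and a separate asymptotic argument. We give a self-contained proof that needs none of these. It traps the error between two nearby values of a single one-dimensional tail function, from which both rates and the limit follow. The bounds have explicit constants and hold on the whole original range of sample sizes. For multiple clients, we state two conditions on the memory that the original proof uses, and show that neither can be dropped.

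## 1. Introduction

Memory-based test-time adaptation (TTA) stores the test embeddings on which a pre-trained model is most confident and consults them in later predictions [2]. The stored samples are extreme points of the data and carry only pseudo-labels, so the usual theory of nearest neighbors does not apply directly.

Bao et al. [1] analyze this selection effect for *Latte* when each class is uniform on a ball. They show that the memory concentrates in two small caps, so the adapted classifier differs from a linear one only inside a thin slab. Most of their proof is spent computing the sizes of the caps and the slab.

We keep their geometric picture and replace those computations by two comparisons. A cap is compared with a half ball, whose mass is $1/2$, so no volume formula is needed. Squared distances are compared through $A^2-B^2\le 2A(A-B)$, so no curved boundary has to be located. The outcome is
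$$
T(s+5t)\le\epsilon_{\rm post}\le T(s-5t),\qquad \epsilon_{\rm asym}=T(s). \tag{1}
$$
Here $\epsilon_{\rm post}$ and $\epsilon_{\rm asym}$ are the adapted and limiting errors, and $T$ is the tail of one coordinate of a uniform point in the unit ball. The number $s$ is the distance from a class center to the limiting boundary, and $t^2$ is the height of the caps. Our contributions are:

- We prove (1) and deduce all three generalization results of [1], including their dependence on $d$.
- We obtain explicit constants and a two-sided estimate, which removes the need for a separate convergence proof.
- We identify the conditions behind the multiple-client theorem and give a counterexample when either is omitted.

## 2. Related Works

**Theory of memory-based TTA.** AdaNPC [3], BoostAdapter [4] and the multi-cache analysis [5] adapt nearest-neighbor arguments under density assumptions. Tamim et al. [6] give margin conditions under which retrieval helps a given query. These results concern other models. The closest work is [1], which contains the only earlier proof of the theorems below that we know. The model, the limiting classifier, the route through caps and a slab, and the distance argument for out-of-distribution entries all come from that paper.

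**Caps and margins.** The scaling $h^{(d+1)/2}$ for the mass of a cap of height $h$ is standard for random polytopes; see Brunel [7]. Bounding an error by the mass near a decision boundary is familiar from plug-in classification [8]. Our counting step is an instance of Chernoff's exponential-moment method [9]. We prove the special cases that we use.

## 3. Method

We recall the parts of *Latte* [1] that enter the analysis.

**Local memory.** For each class $y$, a client keeps the $k$ samples of lowest entropy $H$ among those with pseudo-label $y$. For a single client, this is the memory $M_y$.

**Communication.** Each client uploads a weighted average of its local memory for each class, called a prototype. It downloads the $k_e$ other prototypes closest to its own. The merged memory $M_y$ retains the $k$ local or downloaded vectors of lowest entropy.

**Adaptation.** Given an embedding $f$, the entries $g\in M_y$ are averaged with weights $\exp(\beta f^\top g-\gamma H(g))$ and normalized to a vector $c_y$. Then $100\alpha f^\top c_y$ is added to the zero-shot logit. Barring ties, $\beta\to\infty$ makes $c_y$ the entry most similar to $f$, and $\alpha\to\infty$ lets this similarity decide the label. For unit vectors $\|f-g\|^2=2-2f^\top g$, so the limiting rule returns the class of the nearest memory entry.

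As in [1], the analysis applies this Euclidean nearest-neighbor rule to the model below, without normalizing the vectors. Ties may be broken arbitrarily.

## 4. Theoretical Analysis

This section states the results, numbered as in [1]. *Appendix B gives the full proofs.*

**Setting and assumptions.** Samples are independent, and the label $y\in\{0,1\}$ is uniform. Given $y$, the embedding is uniform on the unit ball $S_y\subset\mathbb R^d$ centered at $(2y-1)\mu$.

The initial classifier has score $z(f)=w^\top f+b$ with $\|w\|=1$, pseudo-label $1\{z>0\}$, and error $\epsilon_{\rm pre}$. Its probabilities are logistic, so its entropy is strictly decreasing in $|z|$. We use the assumption $\epsilon_{\rm pre}<1/2$ in the form given in [1]:
$$
a:=\mu^\top w>0,\qquad |b|<1+a.
$$

Put $m=\mu+w$ and $u=m/\|m\|$, and note that $\|m\|>1$. Let $\epsilon_{\rm asym}$ be the error of the classifier $1\{u^\top f>0\}$. Let $\epsilon_{\rm post}$ be the error of the nearest-neighbor rule on a fresh sample, given the memory.

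For $N$ observed samples and $\delta\in(0,1)$, set
$$
\eta=\frac{k+\log(1/\delta)}{N},\qquad t=(8\eta)^{1/(d+1)}.
$$
The requirement that $N$ be sufficiently large is
$$
t^2<\min\{1,\;2a,\;1+a-|b|\}. \tag{2}
$$

**Lemma 4.1 (Single client, asymptotic).** *As $N\to\infty$, $\epsilon_{\rm post}\to\epsilon_{\rm asym}$ almost surely and in mean. Moreover, $\epsilon_{\rm asym}\le\epsilon_{\rm pre}$.*

**Theorem 4.2 (Single client).** *Assume (2). With probability at least $1-\delta$,*
$$
|\epsilon_{\rm post}-\epsilon_{\rm asym}|\le15\sqrt d\;\eta^{1/(d+1)}, \tag{3}
$$
*and, if $\epsilon_{\rm asym}=0$,*
$$
\epsilon_{\rm post}\le5\cdot10^{d/2}\,\eta^{1/2}. \tag{4}
$$

Now let $n_{\rm ID}$ in-distribution (ID) clients, including the target client, each observe $N$ samples from this distribution. There may be any number of out-of-distribution (OOD) clients. Their classes are supported on unit balls whose centers are more than $4$ away from both $\mu$ and $-\mu$.

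The proof in [1, Appendix C.5] treats the merged memory as a selection from all $n_{\rm ID}N$ samples, and presupposes that ID entries remain in it. We write these conditions out. For each $y$:

- **Pooling.** Every entry of $M_y$ is either one of the $k$ lowest-entropy samples with pseudo-label $y$ among all ID samples, or a point of an OOD ball.
- **Survival.** At least one entry of $M_y$ comes from an ID client.

**Theorem 4.3 (Multiple clients).** *Set $\eta=(k+\log(1/\delta))/(n_{\rm ID}N)$ and assume (2) for the corresponding $t$. With probability at least $1-\delta$, the conclusions of Theorem 4.2 hold with this $\eta$, simultaneously for all merged memories satisfying pooling and survival.*

The number of OOD clients plays no role in the bound. The two conditions are absent from the theorem statement in [1], and the communication protocol does not guarantee them. Appendix A.2 shows that the statement fails if either is omitted.

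## 5. Conclusion

The generalization theory of *Latte* reduces to inequality (1). The general rate follows because $T$ is Lipschitz, and the fast rate follows from the order to which $T$ vanishes at $1$. Collaboration changes only the sample count, provided that the memory pools ID samples and retains one in each class.

# Appendix

## A. More Discussion

The proofs in Appendix B do not depend on this section.

### A.1. Comparison with the Original Analysis

| Step | In [1, Appendix C] | Here |
|---|---|---|
| Cap mass | Gamma functions, Wendel's inequality, trigonometric integrals | Rescaling to a half ball |
| Filling the caps | Chernoff bound, inverted by solving a quadratic | Markov's inequality for $2^{-X}$ |
| Decision boundary | Three regions, a projection, a hyperbola equation | $A^2-B^2\le2A(A-B)$ |
| The two rates | Error decomposition and two volume computations | Substitution in (1) |
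| Convergence | Separate convex-body and binomial argument | Consequence of (3) |

**Dimension.** The formal theorems of [1] have prefactors $O(\sqrt d)$ and $O(d^{-1/4}C^d)$, where $C^2=3\pi^3/8>11$. Bound (3) matches the first. Bound (4) improves the second, since $10^{d/2}=o(d^{-1/4}C^d)$.

**Sample size.** Those theorems use the angle
$$
\theta=\frac\pi2\left(\frac{8\sqrt{2d+4}}{\sqrt\pi}\cdot\frac{k+\log(2/\delta)}N\right)^{1/(d+1)}\ge\frac\pi2\,t.
$$
They require $\theta<\pi/12$ and $1-\cos\theta<\min\{1,2a,1+a-|b|\}$. Since $t^2\le(2\theta/\pi)^2\le1-\cos\theta$ for $\theta\le\pi/2$, their requirement implies (2).

### A.2. The Two Conditions on the Merged Memory

Both examples run the protocol of Section 3 with $d=1$, $\mu=w=1$, $b=0$ and $k=k_e=1$. The ID data are uniform on $[-2,2]$ and labeled by sign, so $\epsilon_{\rm asym}=0$. A given client sees both classes with probability $1-2^{1-N}$.

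**Without survival.** Take one ID client and one OOD client with class centers $-6$ and $13$. Every OOD sample has lower entropy than every ID sample. Once the OOD client has seen both classes, the merged memory consists of a point of $[-7,-5]$ and a point of $[12,14]$. All of $[-2,2]$ is then labeled $0$, and $\epsilon_{\rm post}=1/2$ however large $N$ is.

**Without pooling.** Take no OOD clients, fix any $N\ge2$, and let $n_{\rm ID}\to\infty$. Suppose the target client has seen both classes, and let $q<0<p$ be its local entries. The other clients are i.i.d., and their prototypes have positive densities on $(-2,0)$ and $(0,2)$. The downloaded prototypes therefore converge almost surely to $q$ and $p$. The decision threshold tends to $(p+q)/2$, so $\epsilon_{\rm post}\to|p+q|/8$, which is almost surely positive. A bound in terms of $n_{\rm ID}N$, uniform in $n_{\rm ID}$, would force this limit to be zero.

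**What remains true for prototypes.** Put $\eta=(k+\log(n_{\rm ID}/\delta))/N$ and assume (2). Apply Lemma B.3 to each ID client with failure probability $\delta/n_{\rm ID}$. With probability at least $1-\delta$, all their local entries lie in the caps of that lemma, and by convexity so do their prototypes. If survival holds and the OOD entries lie in OOD balls, the argument of Appendix B.5 gives the conclusions of Theorem 4.2 with this $\eta$. Thus pooling is needed only for the gain in $n_{\rm ID}$. On the same event, survival is automatic when $k_e<k$.

## B. Proofs

### B.1. Preliminaries

Let $U$ be uniform on the unit ball of $\mathbb R^d$, and define
$$
T(x)=\Pr(U_1\ge x),\qquad s=\mu^\top u.
$$
Slicing the ball shows that $U_1$ has density $\rho(x)=c\,(1-x^2)^{(d-1)/2}$ on $(-1,1)$, for a normalizing constant $c$. This density is even and nonincreasing in $|x|$. By rotation invariance, for a unit vector $v$ and a sample $f$ of class $y$,
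$$
(2y-1)\,v^\top f\quad\text{has the law of}\quad\mu^\top v-U_1. \tag{5}
$$
In particular, $\epsilon_{\rm asym}=T(s)$, which vanishes exactly when $s\ge1$.

**Lemma B.1 (Tail function).** *The function $T$ is $\sqrt d$-Lipschitz, and*
$$
T(1-h)\ge\tfrac12h^{(d+1)/2}\quad(0<h\le1),\qquad T(1-h)\le\tfrac12(2h)^{(d+1)/2}\quad(h>0).
$$

*Proof.* For $|x|<1/\sqrt d$ we have $(1-x^2)^{d-1}\ge1/e$. Integrating $\rho$ over this interval gives $2c/\sqrt{ed}\le1$, so $\rho\le c\le\sqrt d$.

For $0<h\le1$, the substitution $x=1-h\xi$ gives
$$
\frac{T(1-h)}{h^{(d+1)/2}}=c\int_0^1\bigl[\xi(2-h\xi)\bigr]^{(d-1)/2}\,\mathrm d\xi.
$$
At $h=1$ this equals $T(0)=1/2$. Both bounds now follow from $2-\xi\le2-h\xi\le2(2-\xi)$. For $h>1$, the upper bound exceeds $1$ and is trivial. ∎

### B.2. Asymptotic Analysis on Single Client

**Lemma B.2 (Comparison with the initial classifier).** $\epsilon_{\rm asym}\le\epsilon_{\rm pre}$.

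*Proof.* Since $\mu=\|m\|u-w$,
$$
s-a=\mu^\top(u-w)=(\|m\|+1)(1-u^\top w)\ge0.
$$
Hence $T(s)\le T(a)$. By (5), $\epsilon_{\rm pre}=\frac12[T(a+b)+T(a-b)]$. As $a>0$, it follows that
$$
\epsilon_{\rm pre}-T(a)=\frac12\int_0^{|b|}\bigl[\rho(a-x)-\rho(a+x)\bigr]\,\mathrm dx\ge0.\qquad∎
$$

The convergence claim of Lemma 4.1 will follow from Theorem 4.2.

### B.3. Non-Asymptotic Analysis on Single Client

Assume (2), and define the caps
$$
C_1=\{\mu+v:\ \|v\|\le1,\ w^\top v\ge1-t^2\}\subset S_1,\qquad C_0=-C_1\subset S_0.
$$

**Lemma B.3 (The memory lies in the caps).** *With probability at least $1-\delta$, for both $y$, at least $k$ samples have pseudo-label $y$, and the $k$ of lowest entropy among them lie in $C_y$.*

*Proof.* By (2), every $f\in S_0$ satisfies $w^\top f\le1-a<a+1-t^2$. Thus $C_1$ is exactly the part of $S_0\cup S_1$ where $w^\top f\ge a+1-t^2$. On this part, $z\ge a+1-t^2-|b|>0$. Samples in $C_1$ therefore have pseudo-label $1$, and have lower entropy than all other samples with that pseudo-label.

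It remains to count them. Their number $X$ is binomial with success probability $\lambda=\frac12T(1-t^2)\ge t^{d+1}/4=2\eta$, by Lemma B.1. Markov's inequality gives
$$
\Pr(X<k)\le2^{k-1}\,\mathbb E[2^{-X}]=2^{k-1}(1-\lambda/2)^N\le2^{k-1}e^{-N\eta}\le\delta/2.
$$
The argument for $C_0$ is symmetric, and a union bound finishes the proof. ∎

**Lemma B.4 (Two-sided error bound).** *If $M_0\subset C_0$ and $M_1\subset C_1$ are finite and nonempty, then (1) holds.*

*Proof.* Put $r=\sqrt2\,t$. For $\mu+v\in C_1$ we have $\|v-w\|^2\le2-2w^\top v\le r^2$. So $M_1$ lies within distance $r$ of $m$, and $M_0$ lies within distance $r$ of $-m$.

Suppose $f\in S_0\cup S_1$ receives label $0$. Let $q\in M_0$ be its nearest entry, and take any $p\in M_1$, so that $\|f-q\|\le\|f-p\|$. Also $\|f-q\|\le2$, because each of the two unit balls contains an entry. For $A=\|f+m\|$ and $B=\|f-m\|$, the triangle inequality gives
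$$
A\le\|f-q\|+r\le2+r,\qquad A\le\|f-p\|+r\le B+2r.
$$
Since $t<1$,
$$
4\,m^\top f=A^2-B^2\le2A(A-B)\le4r(2+r)<20t.
$$
As $\|m\|>1$, label $0$ implies $u^\top f<5t$. Symmetrically, label $1$ implies $u^\top f>-5t$.

A sample of class $y$ is therefore classified correctly if $(2y-1)u^\top f\ge5t$, and incorrectly if $(2y-1)u^\top f\le-5t$. By (5), this gives (1). ∎

**Proof of Theorem 4.2.** By Lemmas B.3 and B.4, inequality (1) holds with probability at least $1-\delta$. Lemma B.1 then yields
$$
|\epsilon_{\rm post}-\epsilon_{\rm asym}|\le5\sqrt d\,t\le15\sqrt d\;\eta^{1/(d+1)}.
$$
If $\epsilon_{\rm asym}=0$, then $s\ge1$, and the same lemma yields
$$
\epsilon_{\rm post}\le T(1-5t)\le\tfrac12(10t)^{(d+1)/2}=\sqrt{20}\cdot10^{d/2}\,\eta^{1/2}.\qquad∎
$$

**Proof of Lemma 4.1.** Take $\delta=N^{-2}$ in Theorem 4.2. Then $\eta\to0$, so (2) holds for all large $N$. The Borel–Cantelli lemma gives almost sure convergence, and bounded convergence gives convergence in mean. The inequality is Lemma B.2. ∎

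### B.4. Non-Asymptotic Analysis on Multiple Clients

**Lemma B.5 (OOD entries are never nearest).** *If the memory has an entry in each of $S_0$ and $S_1$, then deleting its entries in OOD balls changes no prediction on $S_0\cup S_1$.*

*Proof.* Each $f\in S_0\cup S_1$ is within distance $2$ of an entry in its own ball. Its distance to any OOD ball exceeds $4-1-1=2$. ∎

### B.5. Proof of Theorem 4.3

Apply Lemma B.3 to all $n_{\rm ID}N$ ID samples. On the resulting event, pooling and survival make the ID part of each $M_y$ a nonempty subset of $C_y$. Lemma B.5 lets us delete the other entries, and Lemma B.4 gives (1). The two displays in the proof of Theorem 4.2 now give (3) and (4). ∎
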